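# On convexity-preserving approximation by min-inference fuzzy systems: two inputs versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Kreinovich (1993) extended the universal approximation property of fuzzy systems from product inference to min-inference. With product inference and Gaussians, more is known: derivatives can be approximated too, so every convex control is a limit of convex fuzzy controls.

We ask whether this last property also passes to min-inference. For one or two inputs it does, with Gaussian membership functions. For three or more inputs, on any convex body, the convex controls that are uniform limits of convex, or even quasiconvex, min-inference controls form a nowhere dense set among all continuous convex controls. This holds with no bound on the number of rules, for all piecewise analytic input membership functions. It covers weighted-average systems, and max–min–centroid systems with piecewise linear output membership functions.

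## 1. INTRODUCTION

Wang [W92] proved that Gaussian fuzzy systems with product inference are universal approximators, by showing that they form an algebra. Nguyen and Kreinovich [NK93] stated the same result for min-inference. For compactly supported membership functions, they proved universality for very general &- and ∨-operations. They concluded that other properties of the control must decide between methodologies.

Their algebra argument uses the equality $(\min_i a_i)(\min_i b_i)=\min_i a_ib_i$, which fails for $a=(1,\frac12)$, $b=(\frac12,1)$. The density theorem is still true, as one sees by placing narrow Gaussians of equal width at the points of a fine net. But the failure suggests that something is lost in passing from product to min, and we ask:

*Can every convex control be approximated by min-inference controls that are themselves convex?*

This matters when the output of a fuzzy system is to be minimized, or when its sublevel sets serve as constraints. For product inference the answer is positive, by the approximation of derivatives in [KNY00]. Convex fuzzy systems with one input were treated in [KL09], and uniform error bounds for min-inference in [ZS96]. Convex neural networks approximate all convex functions in every dimension [CSZ19].

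The closest negative result known to us is that of Choné and Le Meur [CL01]: convex piecewise linear functions on meshes with prescribed edge directions need not be dense in the convex functions, already in the plane. In our setting the creases are not prescribed and may be curved, the pieces are nonlinear, and there is a free denominator. We show that this freedom removes the obstruction in the plane, and that a different obstruction appears in space. One of its ingredients, that each comparison made by min-inference involves only two inputs, was used for classifiers in [SK99].

Section 2 contains the definitions and statements, and Section 3 the proofs.

## 2. DEFINITIONS AND MAIN RESULTS

Consider $K$ rules, with input membership functions $\mu_{ji}:\mathbb R\to[0,1]$. Under min-inference, rule $j$ fires to the degree $p_j(x)=\min_{i\le n}\mu_{ji}(x_i)$. With real consequents $\bar u_j$, the control is

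$$f(x)=\frac{\sum_j \bar u_j\,p_j(x)}{\sum_j p_j(x)}.\tag{1}$$

With output membership functions $\mu_j$, max-combination and centroid defuzzification, it is

$$f(x)=\frac{\int u\,\mu_C(u)\,du}{\int \mu_C(u)\,du},\qquad \mu_C(u)=\max_j\min(p_j(x),\mu_j(u)).\tag{2}$$

Let $F$ be the class of controls (1), with $K$ arbitrary, in which every $\mu_{ji}$ is a Gaussian $\exp(-(kt+l)^2)$, $k\ne0$. Let $U\subset\mathbb R^n$ be compact and convex, with nonempty interior. By $\mathrm{Conv}(U)$ we denote the set of continuous convex functions on $U$, with the sup-norm distance.

**THEOREM 1.** *If $n\le2$, then the elements of $F$ that are convex on $U$ are dense in $\mathrm{Conv}(U)$.*

The negative results concern a much larger class. A continuous function on $\mathbb R$ is *piecewise analytic* if every compact interval splits into finitely many closed intervals, on each of which it agrees with a function analytic in a neighborhood of that interval. Gaussians, triangles, trapezoids and splines are examples.

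A *min-control* on a set is a function (1) or (2), with any number of rules, such that:

- the denominator is positive on that set;
- all $\mu_{ji}$ are piecewise analytic;
- in case (2), all $\mu_j$ are continuous, compactly supported and piecewise linear, with finitely many pieces.

A function is *quasiconvex* if all its sublevel sets are convex. For a vector field $\nu$, we write $\operatorname{div}(\nu\otimes\nu)=(\nu\cdot\nabla)\nu+(\operatorname{div}\nu)\nu$.

**THEOREM 2.** *Let $W\subset\mathbb R^3$ be an open ball, and let $g\in C^2(W)$ have nonvanishing gradient. Suppose that all coordinates of $\nu_g=\nabla g/|\nabla g|$ exceed $c>0$ in absolute value. If $g$ is a uniform limit of quasiconvex min-controls on $W$, then*

$$\Big|\int_W X\cdot\operatorname{div}(\nu_g\otimes\nu_g)\Big|\le 3c^{-4}\int_W|X|\operatorname{div}\nu_g\tag{3}$$

*for every smooth, compactly supported vector field $X$ on $W$ with $\operatorname{div}X=0$.*

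Here $\operatorname{div}\nu_g$ is the sum of the principal curvatures of the level surface of $g$. So (3) says that where the level surfaces are nearly flat, the curvature vector $(\nu_g\cdot\nabla)\nu_g$ of the gradient lines must be nearly a gradient field. Convexity imposes no such restriction.

**THEOREM 3.** *If $n\ge3$, then the elements of $\mathrm{Conv}(U)$ that are uniform limits of quasiconvex min-controls on $U$ form a closed nowhere dense subset of $\mathrm{Conv}(U)$. For $U=[0,1]^n$ and every sufficiently small $\varepsilon>0$, this subset does not contain*

$$(x_1+x_2+x_3)^2+\varepsilon(x_1-x_2).$$

For comparison, we record a routine extension of the product case. As in [NK93], an &-operation satisfies $0<f_\&(p,q)\le\min(p,q)$ for $p,q>0$. It is applied to several arguments by iteration.

**PROPOSITION.** *Replace min in (1) by an &-operation of class $C^2$ on $(0,1)^2$, and use Gaussians of height $\frac12$. Then, for every $n$, the resulting controls that are convex on $U$ are dense in $\mathrm{Conv}(U)$.*

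## 3. PROOFS

**Theorem 1:** Let $n=2$, and let $Q$ be a closed square containing $U$, with sides parallel to the axes. Call a function *elementary* if on $Q$ it has the form

$$h=\sum_{j=1}^J\varphi_j(M_j),\qquad M_j(x)=\max\big(\ell_j(x_1),\tilde\ell_j(x_2)\big),$$

where $\varphi_j\in C^2(\mathbb R)$ and $\ell_j,\tilde\ell_j$ are nonconstant affine functions. Smooth functions of one coordinate are elementary, since one argument of the maximum can be made inactive on $Q$.

*Step 1. A convex elementary function is a uniform limit of elements of $F$ convex on $Q$.*

Adding a common constant to $\ell_j,\tilde\ell_j$ and shifting $\varphi_j$, we may assume that both are positive on $Q$. Then, for $\lambda>0$,

$$e^{-\lambda M_j^2}=\min\big(e^{-\lambda\ell_j^2},e^{-\lambda\tilde\ell_j^2}\big)$$

is the firing degree of a Gaussian rule. The map $M=(M_1,\dots,M_J)$ sends $Q$ into a compact box $I\subset(0,\infty)^J$.

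Fix $\eta>0$, and put $\Phi_0(t)=\sum_j\varphi_j(t_j)$ and $\Phi_1(t)=\Phi_0(t)+\eta|t|^2$. If $\Phi$ is sufficiently close to $\Phi_1$ in $C^2(I)$, then $\Phi-\Phi_0$ is convex and increasing in each variable. Since the $M_j$ are convex, so is

$$\Phi(M)=h+(\Phi-\Phi_0)(M).$$

The $C^2$ Weierstrass theorem, applied in the variables $e^{-t_j^2}$, shows that $\Phi_1$ is a $C^2(I)$-limit of finite sums $P(t)=\sum_{j}\sum_{m=1}^r c_{jm}e^{-mt_j^2}$. Each such $P$ is the $C^2(I)$-limit, as $L\to\infty$, of

$$\Phi(t)=\frac{L\,P(t)}{\sum_{k=1}^L e^{-t_1^2/(L+k)}+\sum_{j,m}e^{-mt_j^2}}.\tag{4}$$

For this $\Phi$, the function $\Phi(M)$ agrees on $Q$ with an element of $F$, whose consequents are $0$ and $Lc_{jm}$. Letting $\eta\to0$ completes the step.

*Step 2. Every $g\in\mathrm{Conv}(U)$ is a uniform limit on $U$ of convex elementary functions.*

We split the Hessian into rank-one terms and concentrate each on parallel creases, in the spirit of Nash's corrugations [N54].

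Approximate $g$ by a maximum of finitely many affine functions. Perturb them so that the difference of any two gradients has both coordinates nonzero. The distributional Hessian of the maximum is a finite sum of matrices $vv^T$ multiplied by nonnegative measures, where $v$ runs over these differences. After mollifying and adding $\eta|x|^2/2$, we may therefore assume that $g$ is smooth on $\mathbb R^2$ and

$$\nabla^2g=\eta\,\mathrm{Id}+\sum_v\rho_v\,vv^T,$$

with $\eta>0$, $v_1v_2\neq0$, and smooth $\rho_v\ge0$.

Fix $v$. For real $s$, define

$$\varphi_s(t)=\int_0^t\rho_v\Big(\frac{\tau}{v_1},\frac{s-\tau}{v_2}\Big)d\tau,\qquad w_s(x)=\varphi_s\big(\max(v_1x_1,\ s-v_2x_2)\big).$$

On each side of the line $v\cdot x=s$, the function $w_s$ depends on one coordinate. Across the line, in the direction $v$, its gradient jumps by $\rho_v(x)v$. Hence

$$\nabla^2w_s=\rho_v\,vv^T\,\delta_0(v\cdot x-s)+D_s(x),$$

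where $\delta_0$ is the Dirac measure and $D_s(x)$ is a diagonal matrix.

Choose $S>\max_Q|v\cdot x|$ and put $G_v=\int_{-S}^S w_s\,ds$. Splitting the integral at $s=v\cdot x$ shows that $G_v$ is smooth near $Q$. There,

$$\nabla^2G_v=\rho_v\,vv^T+\int_{-S}^S D_s\,ds.$$

Thus $R=g-\sum_vG_v$ has a diagonal Hessian. It is a sum of smooth functions of one coordinate, and so it is elementary.

Let $G_{v,N}$ be the Riemann sum for $G_v$ with $N$ equal steps. It is elementary and tends to $G_v$ uniformly on $Q$. The singular part of its Hessian is positive semidefinite. The remaining part is a Riemann sum for $\int D_s\,ds$. Its error is $O(1/N)$ uniformly, because $s\mapsto D_s(x)$ has variation bounded uniformly in $x\in Q$.

Consequently, $h_N=R+\sum_vG_{v,N}$ tends uniformly to $g$, and

$$\nabla^2h_N\succeq\big(\eta-O(1/N)\big)\mathrm{Id}$$

in the sense of distributions. So $h_N$ is convex for large $N$.

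For $n=1$, apply Step 1, with $J=1$ and $M_1$ affine, to a smooth convex approximation of $g$. Q.E.D.

**Theorem 2:** We use the following standard facts (for semianalytic sets, see [BM88]).

- A bounded semianalytic set has finitely many components, and these and their closures are semianalytic. It has a finite stratification into connected analytic manifolds.
- If its dimension is at most 1, its closure is a finite union of points and arcs of finite length.
- If $h\not\equiv0$ is analytic on a connected open set, then $\log|h|\in L^p_{\rm loc}$ for every finite $p$. This follows from Weierstrass preparation.

Fix $X$, and a function $\phi\in C_c^\infty(W)$ with $\phi\ge|X|$. Choose an open ball $\Omega$ that contains the support of $\phi$ and whose closure lies in $W$. Let $f=A/B$ be a quasiconvex min-control, where $A$ and $B$ are the numerator and denominator in (1) or (2). Both are continuous. Assume that $|f-g|\le\delta$ on $W$, with $\delta>0$ small.

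*Step 1. Cells and walls.*

In case (2), for a set $S$ of rules and $r=0,1$, put

$$\Lambda_S^r(t)=\int u^r\min\big(t,\max_{j\in S}\mu_j(u)\big)\,du.$$

These functions are continuous and piecewise polynomial. If $p_1\ge\dots\ge p_K$ and $p_{K+1}=0$, integration over the levels of $\mu_C$ gives

$$\int u^r\mu_C(u)\,du=\sum_{k=1}^K\Big(\Lambda^r_{\{1,\dots,k\}}(p_k)-\Lambda^r_{\{1,\dots,k\}}(p_{k+1})\Big).$$

The other orderings are analogous. So in both cases, once the order of the numbers $\mu_{ji}(x_i)$ is fixed, $A$ and $B$ are sums of functions of one coordinate.

Cut a cube containing $\Omega$ by finitely many planes $x_i=\text{const}$, so that all $\mu_{ji}$ and $\Lambda_S^r\circ\mu_{ji}$ are analytic on each closed box. Within each box, cut along every equality $\mu_{ji}(x_i)=\mu_{j'k}(x_k)$ that does not hold identically there. Let $\Sigma$ be the part of these cuts lying in $\Omega$. It is semianalytic, of dimension at most 2.

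Call the components of $\Omega\setminus\Sigma$ *cells*. On a cell $E$,

$$A=\sum_{i=1}^3A_i(x_i),\qquad B=\sum_{i=1}^3B_i(x_i),\tag{5}$$

with $A_i,B_i$ analytic near the corresponding edge of the box. In particular, $f|_E$ extends to a function $f_E$ analytic near $\overline E$.

Stratify $\Sigma$, call its two-dimensional strata *walls*, and let $\Sigma'$ be the union of the other strata. Each cut is described by at most two coordinates. So the unit normal $m$ of a wall satisfies

$$m_1m_2m_3=0\tag{6}$$

on a dense subset of the wall, and hence everywhere on it.

*Step 2. Supporting directions.*

Call a unit vector $m$ *supporting* at $x\in\Omega$ if $f(y)\ge f(x)$ for all $y\in W$ with $m\cdot(y-x)\ge0$. In that case $g(x+\sqrt\delta\,w)\ge g(x)-2\delta$ for every unit $w$ with $m\cdot w\ge0$. By Taylor's formula, $\nu_g(x)\cdot w\ge-O(\sqrt\delta)$ on this whole hemisphere. Therefore

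$$|m-\nu_g(x)|=O(\sqrt\delta),\tag{7}$$

with a constant depending only on $g$ and $\Omega$. Take $\delta$ so small that all supporting directions satisfy $|m_i|\ge c$ for $i=1,2,3$.

Wherever $f$ is differentiable with nonzero gradient, quasiconvexity implies that $\nu=\nabla f/|\nabla f|$ is supporting.

*Step 3. The critical set has dimension at most 1.*

We first prove the following statement.

(∗) *Let $f$ equal a constant $t$ on a smooth surface $\Gamma\subset\Omega$, without being constant in a neighborhood of any point of $\Gamma$. Then the normals to $\Gamma$ have no zero coordinate.*

Let $x\in\Gamma$. If $x$ is a boundary point of the convex set $\{f\le t\}$, take a supporting plane to this set at $x$. Otherwise $f\le t$ near $x$. Then all points of $\Gamma$ near $x$ lie on the boundary of the open convex set $\{f<t\}$, and we take a supporting plane to that set. In both cases, the outer normal of the plane is a supporting direction. Also, $\Gamma$ lies locally on one side of the plane, and so is tangent to it. Step 2 now gives (∗).

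Next, $f$ is constant on no cell. It cannot be constant on every cell, since it would then be constant on $\Omega$, which is impossible for small $\delta$. The set $\Omega\setminus\Sigma'$ is connected. So if $f$ were constant on some cell, a piece of wall would separate such a cell from one on which $f$ is nonconstant. By analyticity, this piece would satisfy the hypothesis of (∗), contradicting (6). In particular, $f$ is nowhere locally constant.

Let $Z_E=\{x\in\overline E\cap\Omega:\nabla f_E(x)=0\}$. If $\dim Z_E\ge2$, then $Z_E$ contains a connected smooth surface $\Gamma$, on which $f$ equals a constant $t$. By (5),

$$A_i'(x_i)=tB_i'(x_i)\quad\text{on }\Gamma,\qquad i=1,2,3.$$

By (∗), no coordinate is constant on $\Gamma$. Hence each analytic function $A_i-tB_i$ is constant. Their sum vanishes on $\Gamma$, so $f=t$ on $E$, a contradiction.

Thus the closure $Z$ of $\Sigma'\cup\bigcup_EZ_E$ has dimension at most 1. On $\Omega\setminus Z$, the field $\nu$ and the function

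$$\psi=\log\big(B^2|\nabla f|\big)$$

are smooth up to each wall from either side, and $|\nu_i|\ge c$. In the next two steps we prove the inequality of measures

$$\big|\nabla\psi+\operatorname{div}(\nu\otimes\nu)\big|\le3c^{-4}\operatorname{div}\nu\quad\text{on }\Omega\setminus Z.\tag{8}$$

*Step 4. Inequality (8) inside a cell.*

Put

$$\beta=\nabla\log B,\qquad \Pi=\mathrm{Id}-\nu\nu^T,\qquad H=\frac{\nabla^2f}{|\nabla f|},\qquad \Delta=\frac{\nabla^2A-f\,\nabla^2B}{B|\nabla f|}.$$

By (5), the matrix $\Delta$ is diagonal. Differentiating $A=fB$ twice gives

$$H=\Delta-\nu\beta^T-\beta\nu^T.$$

It follows that

$$\nabla\psi=H\nu+2\beta=\Delta\nu+\Pi\beta,\qquad(\nu\cdot\nabla)\nu=\Pi H\nu=\Pi\Delta\nu-\Pi\beta.$$

When these are added, $\beta$ cancels:

$$\nabla\psi+\operatorname{div}(\nu\otimes\nu)=\Delta\nu+\Pi\Delta\nu+(\operatorname{div}\nu)\nu.\tag{9}$$

On the plane $\nu^\perp$, the quadratic forms $H$ and $\Delta$ agree. This form is positive semidefinite by quasiconvexity, and its trace is $\operatorname{div}\nu$. Write $\Delta_{ii}=\nu_i^2d_i$. For $i\ne k$, evaluate the form on $\nu_ke_i-\nu_ie_k$, which lies in $\nu^\perp$ and has length at most 1. We obtain

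$$0\le\nu_i^2\nu_k^2(d_i+d_k)\le\operatorname{div}\nu.$$

Now we use the presence of three inputs. Since

$$2d_1=(d_1+d_2)+(d_1+d_3)-(d_2+d_3),$$

and similarly for $d_2$ and $d_3$, we have $|d_i|\le c^{-4}\operatorname{div}\nu$. So $\|\Delta\|\le c^{-4}\operatorname{div}\nu$, and (9) gives (8) in the cell.

*Step 5. Inequality (8) on a wall.*

Let the unit normal $m$ point to the side marked $+$, and write $[q]=q^+-q^-$. With respect to surface area, the measures $\nabla\psi+\operatorname{div}(\nu\otimes\nu)$ and $\operatorname{div}\nu$ have densities

$$[\psi]\,m+[(\nu\cdot m)\nu]\qquad\text{and}\qquad[\nu]\cdot m.$$

Since $f$ is continuous, $[\nabla f]=\lambda m$ for a scalar $\lambda$. By (6), $m_l=0$ for some $l$. Thus $\partial_lf$ has the same nonzero value on both sides.

We have $\lambda\ge0$. Indeed, if $\lambda<0$, then

$$f(x+w)=f(x)+\min(\nabla f^+\cdot w,\ \nabla f^-\cdot w)+o(|w|).$$

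The two gradients are distinct and share a nonzero coordinate, so they are linearly independent. Choose $w$ with $\nabla f^+\cdot w<0<\nabla f^-\cdot w$. Then $f(x\pm sw)<f(x)$ for small $s>0$, contrary to quasiconvexity.

The two gradients have the same nonzero tangential part. If $\tau$ is its unit direction, then

$$\nu^\pm=\tau\cos\alpha^\pm+m\sin\alpha^\pm,\qquad-\tfrac\pi2<\alpha^-\le\alpha^+<\tfrac\pi2,$$

and $\cos\alpha^\pm\ge|\nu_l^\pm|\ge c$. Therefore

$$|[\nu]|\le\alpha^+-\alpha^-\le c^{-1}(\sin\alpha^+-\sin\alpha^-)=c^{-1}[\nu]\cdot m.$$

Neither $B$ nor $\partial_lf=|\nabla f|\nu_l$ jumps, so $[\psi]=-[\log|\nu_l|]$. Hence $|[\psi]|\le c^{-1}|[\nu]|$. Also, $|[(\nu\cdot m)\nu]|\le2|[\nu]|$. The first density is thus bounded by $(c^{-2}+2c^{-1})\,[\nu]\cdot m$, which completes the proof of (8).

*Step 6. Passage to the limit.*

The $r$-neighborhood of $Z$ has volume $O(r^2)$. Choose smooth functions $0\le\chi_r\le1$ that vanish near $Z$, equal 1 outside this neighborhood, and satisfy $|\nabla\chi_r|=O(1/r)$. Then $\|\nabla\chi_r\|_{L^{3/2}}\to0$ as $r\to0$. Testing (8) gives

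$$\Big|\int\psi\operatorname{div}(\chi_rX)+\sum_{i,k}\int\nu_i\nu_k\,\partial_k(\chi_rX_i)\Big|\le-3c^{-4}\int\nu\cdot\nabla(\chi_r\phi).$$

There are finitely many cells, and each $|\nabla f_E|^2$ is analytic near $\overline E$ and not identically zero. So $\psi\in L^3(\Omega)$. Since $\operatorname{div}X=0$, the first integral equals $\int\psi\,X\cdot\nabla\chi_r$, which tends to 0 by Hölder's inequality. Letting $r\to0$ with $f$ fixed, we get

$$\Big|\sum_{i,k}\int\nu_i\nu_k\,\partial_kX_i\Big|\le-3c^{-4}\int\nu\cdot\nabla\phi.$$

This inequality involves $f$ only through $\nu$. By (7), $\nu\to\nu_g$ in $L^\infty(\Omega)$ as $\delta\to0$, so it also holds for $\nu_g$. Integrate by parts, and let $\phi$ tend to $|X|$ uniformly from above, with supports in a fixed compact subset of $W$. This gives (3). Q.E.D.

**Theorem 3:** We first construct functions on $\mathbb R^3$ that violate (3). Let $a,b$ be orthonormal vectors, with all coordinates of $a$ nonzero. Let $\theta$ be a quadratic polynomial with $\theta''>0$, and let $W$ be a ball on whose closure $\theta'(a\cdot x)>0$. Put

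$$g_\varepsilon(x)=\theta(a\cdot x)+\varepsilon\,b\cdot x.\tag{10}$$

Its normal field is $\nu=a+(\varepsilon/\theta')b+O(\varepsilon^2)$ in $C^1(\overline W)$. For small $\varepsilon$, we may take $c=\frac12\min_i|a_i|$ in Theorem 2. Since $1/\theta'$ is constant in the direction $b$,

$$\operatorname{div}\nu=O(\varepsilon^2),\qquad\operatorname{div}(\nu\otimes\nu)=\varepsilon\,(1/\theta')'\,b+O(\varepsilon^2).$$

Choose a nonzero $\zeta\ge0$ in $C_c^\infty(W)$, and take the divergence-free field $X=(\partial_a\zeta)b-(\partial_b\zeta)a$. Then

$$\int X\cdot\operatorname{div}(\nu\otimes\nu)=-\varepsilon\int\zeta\,\frac{2(\theta'')^2}{(\theta')^3}+O(\varepsilon^2).$$

The last integral is positive, while the right side of (3) is $O(\varepsilon^2)$. So for all small $\varepsilon>0$, the function $g_\varepsilon$ is not a uniform limit of quasiconvex min-controls on $W$.

Fixing $x_4,\dots,x_n$ in a quasiconvex min-control gives a quasiconvex min-control with three inputs: replace each $\mu_{j1}$ by its minimum with the resulting constants. Hence a function on $U$ is not approximable if it equals such a $g_\varepsilon$ on a ball in one of these slices. This covers the example in the theorem, with $a=(1,1,1)/\sqrt3$, $b=(1,-1,0)/\sqrt2$ and $\theta(s)=3s^2$.

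The set of approximable functions is closed, so it remains to show that its complement is dense in $\mathrm{Conv}(U)$. Approximate a given convex function by a maximum $g_0$ of finitely many affine functions. On some ball inside $U$, the function $g_0$ is affine. After adding a small linear function, we may assume that the first three coordinates of its gradient there are nonzero. Write them as $\gamma a$, with $\gamma>0$ and $|a|=1$. Choose a unit vector $b\perp a$ in $\mathbb R^3$, and put $x'=(x_1,x_2,x_3)$. The function

$$g_0(x)+\eta\,(a\cdot x')^2+\varepsilon\,b\cdot x'$$

is convex on $U$. On a slice of the ball it has the form (10), with $\theta(s)=\text{const}+\gamma s+\eta s^2$. Choosing first $\eta>0$ and then $\varepsilon>0$ small enough, we obtain a non-approximable convex function arbitrarily close to $g_0$. Q.E.D.

**Proposition:** By the smoothing used for Theorem 1, followed by a cutoff, we may assume that $g\in C_c^\infty(\mathbb R^n)$ has a positive definite Hessian on a closed ball $Q\supset U$. It suffices to approximate $g$ in $C^2(Q)$.

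The function

$$\kappa(x)=f_\&\big(\tfrac12e^{-x_1^2},\dots,\tfrac12e^{-x_n^2}\big)$$

is positive, integrable and of class $C^2$, and each $\kappa((x-y)/\sigma)$ is the firing degree of a rule. After normalization, $\int g(y)\kappa((x-y)/\sigma)\,dy$ tends to $g$ in $C^2$ as $\sigma\to0$. For fixed $\sigma$, its Riemann sums converge in $C^2(Q)$. So $g$ is a $C^2(Q)$-limit of linear combinations $P$ of firing degrees.

As in (4), use the coefficients of $P$, multiplied by $L\kappa(0)$, as consequents, and add the $L$ rules $\kappa(x/(L+k))$, $1\le k\le L$, with consequent 0. The resulting controls tend to $P$ in $C^2(Q)$. Q.E.D.

## 4. CONCLUSION

Product inference and min-inference approximate the same continuous controls, but they differ once the approximation must remain convex. With at most two inputs, Gaussian min-inference loses nothing. With three or more, an open dense set of convex controls cannot be approximated even by quasiconvex min-controls, however many rules are used. Smooth &-operations have no such restriction.

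We have not described the approximable controls completely for $n\ge3$, since (3) is proved only as a necessary condition. We have also not treated membership functions that are not piecewise analytic, or defuzzification procedures other than (1) and (2).
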